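# The price of removing the latent code from infoGAN for two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Maximizing Generative Adversarial Network (infoGAN) feeds its generator with noise and a latent code. Its generalization error for two-layer networks has been studied with the code removed. This paper asks what the removal costs. A two-layer generator with $\ell_1$ weight bound $V$ can spread its output over only $O(V^2\log^2V)$ points of a high-dimensional random binary sample. This holds for every width, every noise dimension and every bounded non-decreasing activation function, and the exponent $2$ is attained. Further diversity must come from the code. Against a fixed, sufficiently strong two-layer discriminator on $\{0,1\}^d$, the mutual information needed in the worst case is, to leading order, $(\log\log d-2\log V)_+$ if the discriminator's activation is Lipschitz, and $(\log d-2\log V)_+$ if it has a jump. Without the code, the difference between the empirical and population objective functions is not monotone in the sample size: it is small, then of the largest possible order, then small again.

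## 1 Introduction

InfoGAN [8] extends the Generative Adversarial Network (GAN) [11] by giving the generator $g$ two inputs, a noise variable $z$ and a latent code $c$, and by rewarding the mutual information $I(c;g(z,c))$. Hasan and Muia [12] set $c=0$ and arrive at the regularized objective function

$$
d_I(D,G)=\inf_{g\in G}\sup_{f\in D}\Big[\mathbb E_{p_x}f(x)-\mathbb E f(g(z))-\lambda\,\mathbb E\bar g(z)\Big]. \tag{1}
$$

Here $\lambda\ge0$, and for vector outputs we write $\bar g$ for the average coordinate. They study the difference between (1) and its empirical versions when $D$ and $G$ consist of two-layer networks with bounded weights and unlimited width.

The authors of [12] suggest in passing that noise cannot produce the code. An unconstrained generator can certainly do so, by cutting one noise coordinate into intervals. With bounded weights the matter is less clear, and it leads to the question of this paper. *If the width and the noise dimension are free, how much of the latent code can the noise replace?*

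The existing theory does not answer this. The authors of [3] show that a distribution with small support fools a discriminator of bounded capacity, and [15, 25] develop generalization bounds for the same distance. The constructions in [4, 13] measure the generator by its size. Sharp complexity bounds for norm-bounded two-layer networks are known in a fixed input dimension [22]. With noise dimension $q$, however, the usual VC argument gives a capacity of $O(V^2q)$ points, which says nothing when $q$ is free.

The closest work uses Gaussian isoperimetry [14, 23]. It applies to all Lipschitz generators, and shows that covering $N$ modes precisely requires a Lipschitz constant of order at least $\sqrt{\log N}$ times their separation. This leaves room for exponentially many modes. Discrete codes were proposed as a remedy for disconnected data in [16]. For two-layer generators and random modes we prove that the necessary weight bound is $N^{1/2+o(1)}$, regardless of the noise dimension. We know of no earlier result of this kind.

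The contributions and the organization of the paper are as follows.

- Section 2 defines the objective function with and without the code, and states the results quoted from the literature. No bound from [12] is used.
- Section 3 shows that a generator without code reproduces $V^{2+o(1)}$ random points.
- Sections 4.1 and 4.2 show that a two-layer discriminator detects this limit, and determine the mutual information needed to fool it.
- Section 4.3 locates the sample sizes for which the objective function difference of [12] is large.
- Section 5 gives the conclusion and the questions that remain.

## 2 Objective Function with and without Latent Code

Let $s_1,s_2:\mathbb R\to[0,1]$ be non-decreasing and non-constant. Define

$$
\mathcal N(s,V)=\Big\{x\mapsto r_0+\sum_{l=1}^{k}r_l\,s(v_l\cdot x+b_l):\ k\in\mathbb N,\ \sum_{l=0}^k|r_l|\le V,\ \|v_l\|_1+|b_l|\le V\Big\}.
$$

We read the outer constraint of [12] as an $\ell_1$ bound, as in [2], since otherwise unlimited width makes the class unbounded.

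The discriminator class is $D=\mathcal N(s_1,U)$ on $[0,1]^d$. The generator class $G$ consists of the maps $g:[0,1]^q\to[0,1]^d$, for any $q$, with coordinates

$$
g_i=\min\{1,\max\{0,h_i\}\},\qquad h_i\in\mathcal N(s_2,V).
$$

The truncation keeps the output in the domain of $D$. The noise $z$ is uniform on $[0,1]^q$. We assume $U,V\ge1$; in [12], $U=V$.

A *coded generator* is a random variable $c$ with any distribution, independent of $z$, together with a measurable map $g(z,c)$ such that $g(\cdot,c)\in G$ for every $c$. A constant code gives back $G$. In both cases $P_g$ denotes the distribution of the output.

The neural network distance equals $U\rho$, where

$$
\rho(P,Q)=\sup_{\|v\|_1+|b|\le U}\big|\mathbb E_Ps_1(v\cdot x+b)-\mathbb E_Qs_1(v\cdot x+b)\big|\in[0,1].
$$

Let $P_n$ be the empirical distribution of a sample $X_1,\dots,X_n$ from $p_x$, and let $d_I(\hat D,G)$ be (1) with $P_n$ in place of $p_x$. Put

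$$
a(P)=\inf_{g\in G}\rho(P,P_g),\qquad \Delta_n=d_I(\hat D,G)-d_I(D,G).
$$

Since $0\le\bar g\le1$,

$$
\big|\Delta_n-U\big(a(P_n)-a(p_x)\big)\big|\le\lambda. \tag{2}
$$

We treat two kinds of discriminator, and measure their strength by

$$
L=\begin{cases}U^2\log(1+d/U^2)&\text{if }s_1\text{ is Lipschitz},\\ d&\text{if }s_1\text{ has a jump}.\end{cases}
$$

In both cases $\log(1+d)\le L\le d$.

Monotonicity is used through two identities. First, $s=\int_0^1\mathbf 1\{s>y\}\,dy$, so every hidden unit is an average of indicators of half-spaces. Half-spaces may be open or closed, and include the empty set and the whole space. In particular,

$$
\rho(P,Q)\le\sup_{H\text{ half-space}}|P(H)-Q(H)|\le \mathrm{TV}(P,Q). \tag{3}
$$

Second, let $\mu_s=s(+\infty)-s(-\infty)$, and let $\zeta$ have distribution $ds/\mu_s$. For a compactly supported Lipschitz function $F$ and $\Lambda>0$, Fubini's theorem and $\int F'=0$ give

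$$
\mathbb EF(t-\zeta/\Lambda)=\mu_s^{-1}\int F'(b)\,s(\Lambda(t-b))\,db. \tag{4}
$$

Besides McDiarmid's inequality and the contraction inequality, we use the following known results. Their constants are absolute.

**(F1) Hypercontractivity** [19, Chapter 9]. Let $\omega$ be a sequence of independent fair bits. Obtain $\omega'$ by keeping each bit with probability $\theta$ and resampling it otherwise, independently. Then $\mathbb P(\omega\in A,\omega'\in A)\le\mathbb P(\omega\in A)^{2/(1+\theta)}$. The case of infinite sequences follows by approximating $A$ with cylinder sets.

**(F2) VC bounds** [7, 24]. Let $\mathcal H$ have VC dimension at most $v\ge1$.

- For independent fair signs $\tau_j$, $\mathbb E\sup_H|\sum_{j\le t}\tau_j\mathbf 1_H(z_j)|\le C\sqrt{vt}$.
- For a sample from $P$, $\mathbb E\sup_H|P(H)-P_n(H)|\le C\sqrt{v/n}$.
- With probability at least $1-\beta$, a sample of size at least $C\alpha^{-1}(v\log(2/\alpha)+\log(1/\beta))$ meets every $H$ with $P(H)\ge\alpha$.

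Half-spaces in $\mathbb R^\ell$ have VC dimension $\ell+1$.

**(F3) Sign patterns** [1]. A list of $M$ polynomials of degree at most $k$ in $v$ real variables has at most $(CkM)^v$ sign vectors in $\{-1,0,1\}^M$.

**(F4) Kalai's theorem, via Friedgut–Kalai–Naor** [9; 19, Section 2.5]. Let $w,w',w''\in\{\pm1\}^n$ have independent triples $(w_j,w_j',w_j'')$, each uniform on the six non-constant triples. Suppose $f:\{\pm1\}^n\to\{\pm1\}$ satisfies $\mathbb P(f(w)=f(w')=f(w''))\le\gamma$. Then $\mathbb P(f(w)\ne\sigma w_j)\le C\gamma$ for some index $j$ and sign $\sigma$.

**(F5) Anti-concentration.** By the Paley–Zygmund inequality, fair signs satisfy $\mathbb P(\sum a_j\tau_j\ge\|a\|_2/2)\ge3/32$. By the Kolmogorov–Rogozin inequality [21], if each of $k$ independent variables gives mass at most $1-\alpha$ to every interval of a given length, then their sum gives mass at most $C/\sqrt{\alpha k}$ to every such interval.

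Below, constants may depend on the activation functions and on parameters fixed in the statement. They never depend on $d,n,U,V$. "With high probability" means with probability tending to $1$ as $d\to\infty$, uniformly in $n,U,V$. We write $[n]=\{1,\dots,n\}$.

## 3 Bound of the Number of Generated Modes

Unless stated otherwise, $X_1,\dots,X_n$ are independent and uniform on $\{0,1\}^d$. Put $\tau_{ij}=2(X_j)_i-1$. A point $y\in[0,1]^d$ is *near* $X_j$ if $\|y-X_j\|_1\le d/4$, or equivalently

$$
\frac1d\sum_{i=1}^d\tau_{ij}(2y_i-1)\ge\frac12. \tag{5}
$$

A *labelling* is a Borel map $J:[0,1]^d\to\{0,1,\dots,n\}$ such that $J(y)=j\ge1$ only if $y$ is near $X_j$.

### 3.1 Upper Bound

The first lemma removes the noise dimension. Klartag and Regev [17] used hypercontractivity to show that random subspaces sample small subsets of the sphere. We combine that idea with the random blocks of Peres [20].

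**Lemma 3.1.** *Let $A_1,\dots,A_n\subset[0,1]^q$ be Borel sets of volumes $p_j\le p\le1/2$. Some linear subspace of dimension at most $\lceil\log(1/p)\rceil^2$ meets at least $e^{-7}\sum_jp_j/p$ of them.*

**Proof.** Let $k=\lceil\log(1/p)\rceil$. Binary expansion, $\pi(\omega)_i=\sum_{l\ge1}2^{-l}\omega_{il}$, is a linear map that sends an array of fair bits to a uniform point of the cube.

Draw $k$ independent arrays $\omega^1,\dots,\omega^k$. Put each position $(i,l)$ independently and uniformly into one of $k$ blocks $B_1,\dots,B_k$. For $u\in[k]^k$ define

$$
z^u=\sum_{b=1}^k\pi(\omega^{u_b}\mathbf 1_{B_b}).
$$

Each $z^u$ is uniform on the cube, and all of them lie in the span of $k^2$ vectors. If $u$ and $u'$ agree in $\theta k$ places, then the bits defining $z^u$ and $z^{u'}$ are related as in (F1).

Let $W_j$ be the fraction of $u$ with $z^u\in A_j$, so that $\mathbb EW_j=p_j$. For independent uniform $u,u'$, the variable $\theta k$ is binomial with parameters $k$ and $1/k$. Since $(1-\theta)/(1+\theta)\ge1-2\theta$,

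$$
\mathbb EW_j^2\le\mathbb E\,p_j^{2/(1+\theta)}\le p_j\,\mathbb E\,p^{1-2\theta}\le p_jp\,\mathbb Ee^{2\theta k}=p_jp\Big(1+\frac{e^2-1}k\Big)^k\le e^7p_jp .
$$

The Cauchy–Schwarz inequality gives $\mathbb P(W_j>0)\ge e^{-7}p_j/p$. Sum over $j$ and choose an outcome that attains at least the mean. ∎

**Lemma 3.2.** *There is an absolute constant $C_1$ such that, for $n\le d$, the following holds with high probability. For all $s_2$, $V\ge1$, $g\in G$ and $1\le\ell\le d^{1/3}$, the values of $g$ on a subspace of dimension at most $\ell$ are near at most $C_1V^2\ell$ of the sample points.*

**Proof.** Points $z_1,\dots,z_t\in\mathbb R^\ell$ determine the family $\mathcal H$ of subsets of $[t]$ cut out by half-spaces. We first count these families.

Consider the matrix with columns $(1,z_j)$. By separation of convex hulls, $H\notin\mathcal H$ exactly when a non-zero vector in its kernel is non-negative on $H$ and non-positive off $H$. Such a vector can be chosen with minimal support. By Cramer's rule, the signs of the minors determine the signs of all kernel vectors of minimal support, and hence determine $\mathcal H$. There are at most $(2t)^{\ell+1}$ minors, so (F3) leaves at most

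$$
\big(C(\ell+1)(2t)^{\ell+1}\big)^{t\ell}
$$

families. Thus the number of pairs $(S,\mathcal H)$, with $S\subset[n]$ of size $t$ and $\mathcal H$ such a family on $S$, is at most $\exp(Ctd^{2/3}\log d)$.

Fix one pair. Take the convex hull of $\{\pm3V\mathbf 1_H:H\in\mathcal H\}$ and truncate all coordinates to $[-1,1]$. Call the resulting set of vectors $\mathcal F$, and put

$$
\Phi=\frac1{dt}\sum_{i=1}^d\sup_{y\in\mathcal F}\sum_{j\in S}\tau_{ij}y_j .
$$

Contraction and (F2) give $\mathbb E\Phi\le C_0V\sqrt{\ell/t}$. Changing one sign changes $\Phi$ by at most $2/(dt)$. By McDiarmid's inequality,

$$
\Phi\le C_0V\sqrt{\ell/t}+\tfrac14 \tag{6}
$$

except with probability $e^{-dt/32}$.

It suffices to treat integers $V\le d$, since we may round $V$ upward and the claim is trivial for larger $V$. A union bound over $V,\ell,t,S,\mathcal H$ shows that, with high probability, (6) always holds.

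Now suppose that $g(z_j)$ is near $X_j$ for each $j\in S$, and that the $z_j$ lie in a subspace of dimension at most $\ell$. Hidden units are averages of half-space indicators, so $(2g_i(z_j)-1)_{j\in S}\in\mathcal F$ for every $i$. Then (5) gives $\Phi\ge1/2$, and (6) gives $t\le16C_0^2V^2\ell$. ∎

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, for $n\le d$, the following holds with high probability. Let $s_2$, $V\ge1$, $g\in G$ and the labelling $J$ be arbitrary, and put*

$$
p_j=\mathbb P\big(J(g(z))=j\big),\qquad M=C_\delta V^2\log^2(2V).
$$

*Then*

$$
\sum_{j\ge1:\ p_j\le1/M}p_j\le\delta .
$$

*Thus, apart from mass $\delta$, all labelled output falls on at most $M$ sample points.*

**Proof.** The claim is immediate if $M\ge n/\delta$. Otherwise $\lceil\log M\rceil^2\le d^{1/3}$ for large $d$.

Suppose the sum exceeds $\delta$. Apply Lemma 3.1 to the sets $\{z:J(g(z))=j\}$ with $p_j\le1/M$, and apply Lemma 3.2 to the resulting subspace. This gives

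$$
e^{-7}\delta M\le C_1V^2\lceil\log M\rceil^2\le C(\log C_\delta)^2\,V^2\log^2(2V),
$$

which is false for large $C_\delta$. ∎

**Remark 3.1.** The noise distribution enters only through Lemma 3.1. That lemma also holds for fair bits. It holds for Gaussian noise too: take $z^u=k^{-1/2}\sum_b\gamma_{b,u_b}$ with independent standard Gaussian vectors $\gamma_{b,a}$, and use the Gaussian form of (F1). Hence Theorems 3.1 and 4.1 hold for these two noise distributions as well.

### 3.2 Matching Construction

The construction follows the Fourier method of Barron [5]. The next lemma lets it work with bounded inner weights and no condition on the tails of $s_2$. Write $\|F\|_*=\|F\|_\infty+\operatorname{Lip}F$.

**Lemma 3.3.** *Let $F:\mathbb R\to\mathbb R$ be bounded and Lipschitz, and let $\Lambda>0$. There is a finite sum $\sum_lr_ls_2(\Lambda(t-b_l))$, with $|b_l|\le2$ and $\sum|r_l|\le C\|F\|_*$, that differs from $F$ by at most $C\|F\|_*/\Lambda$ on $[-1,1]$.*

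**Proof.** Take $\zeta$ as in (4) for $s_2$, and choose $A>0$ with $\theta=\mathbb P(|\zeta|>A)\le1/5$. Let $\chi(t)=\min\{1,(2-|t|)_+\}$. The operator

$$
\mathcal Kf(t)=\chi(t)\,\mathbb E\big[f(t-\zeta/\Lambda)\mathbf 1_{|\zeta|>A}\big]
$$

has norm at most $2\theta$ for $\|\cdot\|_*$. A Neumann series therefore solves

$$
(1-\theta)f+\mathcal Kf=\chi F
$$

with $\|f\|_*\le5\|F\|_*$. The equation shows that $f$ vanishes outside $[-2,2]$. For $|t|\le1$ it gives

$$
|\mathbb Ef(t-\zeta/\Lambda)-F(t)|=\big|\mathbb E\big[(f(t-\zeta/\Lambda)-f(t))\mathbf 1_{|\zeta|\le A}\big]\big|\le5A\|F\|_*/\Lambda .
$$

By (4), $\mathbb Ef(t-\zeta/\Lambda)$ is an integral of the required units, with total weight at most $20\|F\|_*/\mu_{s_2}$. Cut $[-2,2]$ into intervals of length at most $\eta$, and move the weight of each interval to its left endpoint. Since $s_2$ is monotone, the error is at most $\eta\|f'\|_\infty$ for every $t$. Take $\eta=1/\Lambda$. ∎

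**Theorem 3.2.** *For every $\epsilon\in(0,1)$ and $q\ge1$ there is $C$ with the following property. Let $V\ge C$, and let $X_1,\dots,X_n\in\{0,1\}^d$ be arbitrary. Some coded generator, with noise dimension $q$ and a code uniform on*

$$
K=\big\lceil Cn\,V^{-2q/(q+2)}\big\rceil
$$

*values, satisfies $\mathrm{TV}(P_n,P_g)\le\epsilon$.*

**Proof.** Let $N=\lfloor\kappa V^{2/(q+2)}\rfloor$ for a small constant $\kappa$, and divide $[0,1]^q$ into $N^q$ equal cubes. For large $C$ we have $N\ge1$ and $KN^q\ge2n/\epsilon$. Assign the pairs (code value, cube) to the sample points as evenly as possible. The point assigned to a uniform pair has a distribution within $\epsilon/2$ of $P_n$ in total variation.

Let $\psi:\mathbb R^q\to[0,1]$ be smooth, supported in $(0,1)^q$, and equal to $1$ on a set of volume at least $1-\epsilon/2$. Fix a code value and a coordinate $i$. Let $X_{j(a)}$ be the point assigned to the cube $a\in\{0,\dots,N-1\}^q$, and put

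$$
u(z)=\sum_a\tau_{i,j(a)}\,\psi(Nz-a).
$$

This function is smooth on the torus, and its derivatives of order $k$ are $O(N^k)$. Parseval's identity gives $\sum_{\xi\in\mathbb Z^q}|\hat u(\xi)|^2(1+\|\xi\|_1/N)^{2q+2}\le C'$. By the Cauchy–Schwarz inequality,

$$
B:=\sum_\xi|\hat u(\xi)|(1+\|\xi\|_1)\le C'N\Big(\sum_\xi(1+\|\xi\|_1/N)^{-2q}\Big)^{1/2}\le C''N^{1+q/2}\le C''\kappa V .
$$

Truncate the real Fourier series of $u$ with uniform error $1/4$. Each non-constant term is a cosine in the variable $t=\xi\cdot z/\|\xi\|_1\in[-1,1]$. Apply Lemma 3.3 to each term with $\Lambda=V/3$.

Every resulting unit has inner norm at most $V$. The outer weights sum to $O(B)$, and the errors sum to $O(B/V)$. For small $\kappa$ we obtain $h_i\in\mathcal N(s_2,V)$ with $|h_i-\frac12-u|\le\frac12$ everywhere.

Wherever $\psi(Nz-a)=1$, truncation now outputs exactly $X_{j(a)}$ in all coordinates. This happens with probability at least $1-\epsilon/2$. ∎

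**Remark 3.2.** Given $\delta>0$, a fixed large $q$ gives $K=1$ for $n\le V^{2-\delta}/C$. So the exponent in Theorem 3.1 is sharp. At the other extreme, a code with $n$ values needs only bounded $V$ and one unit $s_2(A\tau_{ic})$ per coordinate, where $s_2(A)>s_2(-A)$. There the code acts only on the biases. Between these extremes, the construction lets all weights depend on $c$.

## 4 Application to a Two-Layer Discriminator

Theorem 3.1 concerns generators whose output is near the sample. A generator might still fool the discriminator in some other way, for example by matching moments. We now rule this out for $n\le L/C$.

### 4.1 Formation of the Discriminator Tests

For an affine function $T(y)=v\cdot y+b$, write $\|T\|=\|v\|_1+|b|$. The first lemma is a form of a known inclusion for random polytopes [10, 18]. We include a short proof.

**Lemma 4.1.** *For every $\Lambda\ge1$ there is $C$ such that, if $U\ge C$ and $n\le L/C$, the following holds with high probability. For every $w\in\{\pm1\}^n$ there is an affine function $\varphi_w$ with $\varphi_w(X_j)=w_j$ for all $j$. In the Lipschitz case, $\|\varphi_w\|\le U/\Lambda$.*

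**Proof.** Let $W=\min\{U^2,d\}$ in the Lipschitz case and $W=d$ in the jump case. Then $L\le W\log(ed/W)$. For a small constant $\kappa\le(6\Lambda)^{-2}$ put

$$
u=\lfloor\kappa W\rfloor,\qquad k=\big\lceil\tfrac1{10}\log(ed/W)\big\rceil .
$$

For large $C$ and $d$ we have $uk\ge\kappa L/20\ge n$. Split $[n]$ into at most $k$ blocks of size at most $u$. Applying (F5) in each block shows that, for every $a\in\mathbb R^n$, a vector $\tau$ of fair signs satisfies

$$
\mathbb P\Big(\tau\cdot a\ge\frac{\|a\|_1}{2\sqrt u}\Big)\ge11^{-k}.
$$

By (F2), a sample of $C'ue^{3k}$ sign vectors meets all these half-spaces with probability at least $1-e^{-uk}$. For small $\kappa$ we have $C'ue^{3k}\le C'e^4\kappa d\le d$. Hence, with high probability, the $d$ rows $\tau_i=(\tau_{ij})_j$ meet them all.

By separation, the convex hull of the rows then contains $(2\sqrt u)^{-1}[-1,1]^n$. So $w=\sum_iv_i\tau_i$ with $\|v\|_1\le2\sqrt u$. Take $\varphi_w(y)=\sum_iv_i(2y_i-1)$, whose norm is at most $6\sqrt u\le\sqrt W/\Lambda$. ∎

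From now on, $F(t)=(1-10|t|)_+$.

**Lemma 4.2.** *For every $\eta>0$ there are $\epsilon>0$ and $\Lambda\ge1$ such that, if $U\ge\Lambda$ and $\rho(P,Q)\le\epsilon$, then*

$$
|\mathbb E_PF(T)-\mathbb E_QF(T)|\le\eta
$$

*for all affine $T$ with $\|T\|\le U/\Lambda-1$. In the jump case this holds for all affine $T$.*

**Proof.** Take $\zeta$ as in (4) for $s_1$. Choose $\Lambda$ so that $\mathbb EF(t-\zeta/\Lambda)$ is uniformly within $\eta/4$ of $F(t)$. The units $s_1(\Lambda(T-b))$ with $|b|\le1/10$ are admissible, and $\|F'\|_1=2$. By (4), the difference is at most $\eta/2+2\epsilon/\mu_{s_1}$.

If $s_1$ has a jump of size $\mu$ at $t_0$, take $\Lambda>|t_0|$. As $\alpha\downarrow0$,

$$
\mu^{-1}\int F'(b)\,s_1(t_0+\alpha(T-b))\,db\longrightarrow F(T)
$$

boundedly and pointwise. These units are admissible for small $\alpha$, so the difference is at most $2\epsilon/\mu$. In either case a small $\epsilon$ suffices. ∎

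The next proof reads $w\mapsto\varphi_w(y)$ as a purported long code of an index $j$. Testing and self-correcting such a code is a standard method for probabilistically checkable proofs [6]. Here each test must be a function of a single affine form, so that the discriminator can perform it.

**Lemma 4.3.** *For every $\delta>0$ there are $\epsilon>0$ and $C$ such that, if $U\ge C$ and $n\le L/C$, then with high probability there is a labelling $J$ with the following property. Every distribution $Q$ on $[0,1]^d$ with $\rho(P_n,Q)\le\epsilon$ satisfies*

$$
Q(J=0)\le\delta,\qquad Q(J\in S)\le\frac{|S|}n+\delta\quad\text{for all }S\subset[n]. \tag{7}
$$

**Proof.** Let $\gamma>0$ be small. Apply Lemma 4.2 with $\eta=\gamma^2$, and then Lemma 4.1 with $6\Lambda$ in place of $\Lambda$. All affine functions below have norm at most $3\max_w\|\varphi_w\|+3$, so Lemma 4.2 covers them once $U\ge8\Lambda$. Products of sign vectors are taken coordinatewise.

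*The tests.* Draw $w,w',w''$ as in (F4), and independently draw $i$ uniformly from $[d]$. Put

$$
T_1=\varphi_w,\qquad T_2=\varphi_w+\varphi_{w'}+\varphi_{w''},\qquad T_3=\tfrac12(\varphi_w+\varphi_{w\tau_i})+y_i-1 .
$$

Each test takes values in $\{\pm1\}$ on the sample. For the third, $T_3(X_j)=w_j$ if $\tau_{ij}=1$, and $T_3(X_j)=-1$ otherwise.

Say that $y$ *fails* $T$ if $T(y)$ is at distance at least $0.1$ from $\{\pm1\}$. The function $F(T-1)+F(T+1)$ is at most $1$, vanishes at failing points, and equals $1$ on the sample. So each realization of a test fails with $Q$-probability at most $2\gamma^2$.

For fixed $y$, let $e(y)$ be the sum of the three failure probabilities. Markov's inequality gives $Q(e>\gamma)\le6\gamma$.

*The label.* Suppose $e(y)\le\gamma$, and let $f(w)$ be the sign of $\varphi_w(y)$, with $\operatorname{sign}0=1$. If $y$ passes $\varphi_w,\varphi_{w'},\varphi_{w''}$ and $T_2$, then the three values of $f$ are not all equal. Thus (F4) applies with $4\gamma$. Together with the test $T_1$, it gives an index $j$ and a sign $\sigma$ with

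$$
\mathbb P_w\big(|\varphi_w(y)-\sigma w_j|\ge0.1\big)\le C_2\gamma, \tag{8}
$$

where $C_2$ is absolute. Let $J(y)$ be the least such $j$. Put $J(y)=0$ when $e(y)>\gamma$.

We check that $y$ is near $X_j$. Both $w$ and $w\tau_i$ are uniform. By (8) and the test $T_3$, except with probability $(2C_2+1)\gamma$ over $(w,i)$, the number

$$
\tfrac12\sigma w_j(1+\tau_{ij})+y_i-1
$$

is within $0.2$ of $\{\pm1\}$. Since $0\le y_i\le1$, this forces $y_i\le0.2$ when $\tau_{ij}=-1$ and $y_i\ge0.8$ when $\tau_{ij}=1$. Hence

$$
\|y-X_j\|_1/d\le0.2+(2C_2+1)\gamma\le1/4
$$

for small $\gamma$.

*The distribution of the label.* Given $S$, let $a\in\{\pm1\}^n$ equal $1$ exactly on $S$, and put $T=\varphi_w+\varphi_{wa}$. Then $\mathbb E_{P_n}F(T)=1-|S|/n$ for every $w$. If $J(y)\in S$, then (8) shows that $F(T(y))=0$ except with probability $2C_2\gamma$ over $w$. Averaging Lemma 4.2 over $w$ gives

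$$
1-\frac{|S|}n-\gamma^2\le1-Q(J\in S)+2C_2\gamma .
$$

Both parts of (7) follow for small $\gamma$. ∎

### 4.2 Bound for the Mutual Information

**Theorem 4.1.** *For every $\delta\in(0,1/2]$ there are $\epsilon>0$ and $C$, depending only on $\delta$ and $s_1$, such that the following holds with high probability when $U\ge C$ and $n\le L/C$. For every $V\ge1$, every coded generator with $\rho(P_n,P_g)\le\epsilon$ satisfies*

$$
I(c;g(z,c))\ \ge\ (1-\delta)\log\frac{n}{CV^2\log^2(2V)} . \tag{9}
$$

**Proof.** Use Lemma 4.3 and Theorem 3.1 with $\delta'=\delta/4$, and write $J$ for $J(g(z,c))$. We may assume $M<\delta'n$, since otherwise (9) is trivial for large $C$. Define

$$
S_c=\{j\ge1:\mathbb P(J=j\mid c)>1/M\},\qquad H=\{j\ge1:\mathbb P(J=j)>1/(\delta'n)\}.
$$

Then $|S_c|\le M$ and $|H|\le\delta'n$. By (7), $\mathbb P(J=0)\le\delta'$ and $\mathbb P(J\in H)\le2\delta'$. Theorem 3.1, applied to each $g(\cdot,c)$, gives $\mathbb P(J\in[n]\setminus S_c)\le\delta'$.

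So the event $\{J\in S_c\setminus H\}$ has probability $\alpha\ge1-\delta$ under the joint distribution of $(c,J)$. Under the product of the marginals it has probability $\beta\le M/(\delta'n)$. By the data processing inequality,

$$
I(c;g(z,c))\ge\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\ge(1-\delta)\log\frac{\delta'n}M-\log2 .
$$

Since $\log2\le(1-\delta)\log4$, this proves (9). ∎

**Remark 4.1.** The bound involves no information regularizer. A generator with small weights that fits the sample must make its code informative, even when $\lambda=0$.

To pass to arbitrary data distributions, we need a version of the sampling bound of [3] with the right dependence on $U$ and $d$.

**Lemma 4.4.** *For every $\epsilon>0$ there is $C$ such that a sample of size $n\ge CL$ from any distribution $P$ on $[0,1]^d$ satisfies $\mathbb E\rho(P,P_n)\le\epsilon$.*

**Proof.** The jump case follows from (3) and (F2). In the Lipschitz case we use Maurey's sampling argument. Let $k=\lceil C'U^2\rceil$, with $C'\ge1$ chosen so that $2\operatorname{Lip}(s_1)U/\sqrt k\le\epsilon/2$. If $k>d$, then $d=O(L)$, and (3) and (F2) again suffice.

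Otherwise, replace $v\neq0$ by the average $v'$ of $k$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$. Then $\mathbb E|(v-v')\cdot x|\le U/\sqrt k$ on the cube. Therefore

$$
\rho(P,P_n)\le\epsilon/2+\sup_H|P(H)-P_n(H)|,
$$

where $H$ runs over half-spaces that depend on at most $k$ coordinates. If these shatter $t>k$ points, Sauer's lemma gives $2^t\le\binom dk(et/(k+1))^{k+1}$. Their VC dimension is thus $O(k\log(ed/k))=O(L)$, and (F2) finishes the proof. ∎

The price of the code is the least mutual information that suffices for every binary data distribution:

$$
I_\epsilon=\sup_{P\text{ on }\{0,1\}^d}\ \inf\big\{I(c;g(z,c)):\rho(P,P_g)\le\epsilon\big\}.
$$

**Corollary 4.1.** *For every $\delta\in(0,1/2]$ and every sufficiently small $\epsilon>0$ there is $C$ such that, for all $d,U,V\ge C$,*

$$
(1-\delta)\log_+\frac L{V^{2+\delta}}-C\ \le\ I_\epsilon\ \le\ \log_+\frac L{V^{2-\delta}}+C .
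$$

*Without a code, $a(P)\le\epsilon$ for all $P$ on $\{0,1\}^d$ if $V^{2-\delta}\ge CL$, while $a(P)\ge\epsilon$ for some such $P$ if $CV^2\log^2V\le L$.*

**Proof.** For the lower bounds, take $P=P_n$ in Theorem 4.1, with $n$ the largest integer allowed there. A constant code has zero mutual information.

For the upper bounds, Lemma 4.4 gives $n=O(L)$ points with $\rho(P,P_n)\le\epsilon/2$. Apply Theorem 3.2 with accuracy $\epsilon/2$ and with $2q/(q+2)\ge2-\delta$. Then use (3) and $I(c;g(z,c))\le\log K$. ∎

**Remark 4.2.** For fixed large $U$, a generator with a code succeeds with $V=O(1)$ in every dimension. Without the code, the necessary and sufficient weight bound is $(\log d)^{1/2+o(1)}$ in the Lipschitz case and $d^{1/2+o(1)}$ in the jump case.

The corollary also applies to the common bound $U=V\ge C$ of [12]. Some $p_x$ has $d_I(D,G)\ge\epsilon V-\lambda$ whenever $V\le\exp(\sqrt{\log d}/C)$ in the Lipschitz case, or $V\le\sqrt d/(C\log d)$ in the jump case. This is the largest possible order, since $d_I(D,G)\le V$.

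### 4.3 Bound of the Objective Function Difference

A random sample is hard to generate without a code. The next lemma shows that the population behind it is easy to generate. Its proof adapts the noise stability argument of Peres [20].

**Lemma 4.5.** *If $p_x$ is uniform on $\{0,1\}^d$, then $a(p_x)\le C/\sqrt V$.*

**Proof.** We may assume that $V$ is large. Choose $A>0$ with $s_2(A)>s_2(-A)$, take $q=d$, and let

$$
h_i(z)=\frac12+\frac{s_2\big(\frac V2(z_i-\frac12)\big)-s_2\big(-\frac V2(z_i-\frac12)\big)}{s_2(A)-s_2(-A)} .
$$

The variables $2g_i(z)-1$ are independent and symmetric. Each lies in $\{\pm1\}$ except with probability at most $1/k$, where $k=\lfloor V/(4A)\rfloor$.

We can therefore represent their distribution as follows. Draw independent fair signs $\xi_i$ and independent marks $\nu_i\in[0,1]$ with a suitable common distribution. Put each $i$ independently and uniformly into one of $k$ groups. Let $Y^b$ be $\xi$ with the coordinates in group $b$ multiplied by their marks. Then each $Y^b$ has the distribution of $2g(z)-1$.

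Fix a half-space with boundary $v\cdot y=t$. It separates $\xi$ from $Y^b$ only if

$$
R_b:=v\cdot(\xi-Y^b)\ne0\quad\text{and}\quad|v\cdot\xi-t|\le|R_b|. \tag{10}
$$

We bound the average over $b$ of the probability of (10).

Condition on the groups and marks. Let $W_b$ be the contribution of group $b$ to $v\cdot\xi$, with variance $\sigma_b^2$. Reorder the groups so that $\sigma_1\ge\dots\ge\sigma_k$. We have $\mathbb E|R_b|\le\sigma_b$, and (10) is impossible if $\sigma_b=0$.

Let $b\ge2$ and $\sigma_b>0$. By (F5), each $W_a$ with $a<b$ gives mass at most $29/32$ to any interval of length $\sigma_b/2$. Their sum therefore gives such an interval mass at most $C/\sqrt b$.

Given the signs in groups $b,\dots,k$, the event (10) confines this sum to an interval of length $2|R_b|$. Its probability is thus at most

$$
\frac C{\sqrt b}\Big(1+\frac{4\,\mathbb E|R_b|}{\sigma_b}\Big)\le\frac{5C}{\sqrt b}.
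$$

The average over $b$ is $O(k^{-1/2})$, and (3) finishes the proof. ∎

**Theorem 4.2.** *Let $p_x$ be uniform on $\{0,1\}^d$. There is $\epsilon_0>0$, depending only on $s_1$, with the following property. For all $\epsilon,\delta\in(0,1)$ there is $C$ such that, when $U,V\ge C$, the difference $\Delta_n=d_I(\hat D,G)-d_I(D,G)$ behaves as follows.*

1. *If $n\le V^{2-\delta}/C$, then $|\Delta_n|\le\epsilon U+\lambda$ for every sample.*
2. *If $CV^2\log^2V\le n\le L/C$, then $\Delta_n\ge\epsilon_0U-\lambda$ with high probability.*
3. *If $n\ge CL$, then $\mathbb E|\Delta_n|\le\epsilon U+\lambda$.*

**Proof.** By (2), it suffices to estimate $a(P_n)-a(p_x)$. Lemma 4.5 makes $a(p_x)$ as small as we wish for large $C$.

In the first range, Theorem 3.2 applies with $K=1$ and gives $a(P_n)\le\epsilon$.

In the second range, apply Theorem 4.1 with $\delta=1/2$, and call its accuracy $2\epsilon_0$. The right side of (9) is positive, so no generator with a constant code reaches that accuracy. Hence $a(P_n)\ge2\epsilon_0$, while $a(p_x)\le\epsilon_0$.

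In the third range, use $|a(P_n)-a(p_x)|\le\rho(p_x,P_n)$ and Lemma 4.4. ∎

**Remark 4.3.** We always have $|\Delta_n|\le U+\lambda$. So when $\lambda$ is small compared with $U$, the middle range has the largest possible order. In the first range the generator memorizes the sample, and in the third the discriminator cannot tell the sample from the population. In between, the discriminator recognizes the sample and the generator cannot store it.

For Lipschitz $s_1$, fixed large $U=V$ and large $d$, the middle range is $V^2\log^2V\lesssim n\lesssim V^2\log d$. A bound on $\Delta_n$ through the Rademacher complexity of $D$, as in [12], sees only the upper end of this range.

## 5 Conclusion

In a two-layer infoGAN with weight bound $V$, noise can replace about $2\log V$ nats of latent code. Neither more width nor more noise coordinates improves the coefficient $2$. On worst-case binary data, the remaining information that the discriminator demands must be carried by $I(c;g(z,c))$. When the code is removed, this shortage produces a large generalization error over an intermediate range of sample sizes.

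The results are for fixed accuracy, and they leave a gap between $V^{2-\delta}$ and $V^2\log^2V$. Closing this gap and finding the dependence on $\epsilon$ are directions for future research. It also remains open whether the whole trade-off of Corollary 4.1 is attained when the code acts only on the biases.

## References

[1] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, Elsevier, (1995).

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, (1999).

[3] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, (2017).

[4] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, (2018).

[5] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, (1993).

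[6] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing* 27, (1998).

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, (1989).

[8] X. Chen, Y. Duan, R. Houthooft, J. Schulman, I. Sutskever, and P. Abbeel. InfoGAN: Interpretable representation learning by information maximizing generative adversarial nets. *NIPS*, (2016).

[9] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics* 29, (2002).

[10] A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete & Computational Geometry* 28, (2002).

[11] I. Goodfellow et al. Generative adversarial nets. *NIPS*, (2014).

[12] M. Hasan and M. Muia. Generalization error property of infoGAN for two-layer neural network. arXiv:2310.00443.

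[13] J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang, and Y. Yang. An error analysis of generative adversarial networks for learning distributions. *JMLR* 23, (2022).

[14] T. Issenhuth, U. Tanielian, J. Mary, and D. Picard. Unveiling the latent space geometry of push-forward generative models. *ICML*, (2023).

[15] K. Ji, Y. Zhou, and Y. Liang. Understanding estimation and generalization error of generative adversarial networks. *IEEE Transactions on Information Theory* 67, (2021).

[16] M. Khayatkhoei, A. Elgammal, and M. Singh. Disconnected manifold learning for generative adversarial networks. *NeurIPS*, (2018).

[17] B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640; *STOC*, (2011).

[18] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, (2005).

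[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, (2014).

[20] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, (2004).

[21] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications* 6, (1961).

[22] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[23] U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, (2020).

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, (2018).

[25] P. Zhang, Q. Liu, D. Zhou, T. Xu, and X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, (2018).
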